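# On the Monte Carlo rate in optimization under uncertainty with quasilinear elliptic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

For linear elliptic control problems with random data, Monte Carlo approximations with $N$ samples converge at the rate $N^{-1/2}$. We ask whether this survives a nonlinearity in the principal part. We consider tracking problems for $-\operatorname{div}a(x,\nabla u,\omega)=z+g(\omega)$ on a bounded Lipschitz domain in $\mathbb R^n$. The flux $a$ is uniformly elliptic, continuously differentiable in the gradient, and only measurable in $x$ and $\omega$. Controls and sources are bounded in $L^n$, and targets in $L^2$. If the derivative of the flux is uniformly equicontinuous in the gradient, or if the ellipticity ratio is close to one, then the minimal information distance and the optimal values converge at the rate $N^{-1/2}$, for every $n\ge2$ and every probability measure. Under quadratic growth, so do the solutions. Without these hypotheses on the flux, the rate $N^{-1/n}$ holds for $n\ge3$, and no larger exponent is valid for all ellipticity ratios. For zero control cost, this lower bound applies to every method of computing a control from the sample. Thus the Monte Carlo rate can fail in three space dimensions. The positive result follows from a multiscale entropy estimate, and the negative one from an elliptic equation that decodes a Reed–Muller code.

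## 1 Introduction

The method of probability metrics compares a stochastic program with its approximations through a distance between the underlying measures. For an integrand $f$ and a feasible set $Z_{\rm ad}$, the basic choice is the minimal information (m.i.) distance

$$d_{\mathfrak F}(\mathbb P,\mathbb Q)=\sup_{z\in Z_{\rm ad}}\big|\mathbb E_{\mathbb P}[f(z)]-\mathbb E_{\mathbb Q}[f(z)]\big|,\qquad \mathfrak F=\{f(z,\cdot):z\in Z_{\rm ad}\}.$$

Hoffhues, Römisch and Surowiec [7] brought this method to linear elliptic control problems. They left open how fast $d_{\mathfrak F}(\mathbb P_N,\mathbb P)$ tends to zero for empirical measures $\mathbb P_N$. Their experiments showed the rate $N^{-1/2}$ for values and solutions, and they suggested smoothness as a cause. They also named the linearity of the control-to-state map as an essential restriction.

The rate $N^{-1/2}$ has since been proved for linear equations depending smoothly on finitely many parameters [15], and for solutions of strongly convex programs [11]. For nonconvex problems there are consistency results [12]. For semilinear equations there are sample size estimates based on covering numbers of sets of controls [13]. Such covering numbers deteriorate with the spatial dimension $n$, and for the equations studied here they give only $N^{-1/n}$ when $n\ge3$. Dimension-dependent lower bounds are known for abstract integrands [4], but they do not show that an elliptic equation can cause such a loss.

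We study this question for tracking problems governed by uniformly elliptic quasilinear equations with bounded data. There are two main results.

- If the derivative of the flux oscillates little on balls of some fixed radius in the gradient variable, the covering bound is misleading. The m.i. distance converges at the rate $N^{-1/2}$ in every dimension, with no regularity in $x$ or $\omega$ (Theorems 1 and 3).
- Without this hypothesis, the covering bound has the right exponent. For every $n\ge3$ and $\beta>1/n$, there is a problem with a finite ellipticity ratio, depending on $\beta$, for which the rate is no better than $N^{-\beta}$ (Theorems 2 and 4).

Both statements carry over to empirical solutions under quadratic growth. We are not aware of an earlier result of either kind for quasilinear equations.

Several ideas are borrowed. The first proof uses the exponential localization known from numerical homogenization [9,14] and the adjoint correction of goal-oriented error estimation [1]. The second uses local decoding of Reed–Muller codes, see [19], and Tartar's observation that conductivity equations are invariant under changes of variables, see [8]. Briët, Dvir and Gopi [2] related locally decodable codes to slow uniform convergence of empirical means on the Boolean cube.

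Sections 2 and 3 contain the notation and the problem. We prove the entropy estimate in Sect. 4 and construct the decoding equation in Sect. 5. The consequences for Monte Carlo approximation follow in Sect. 6.

## 2 Notation and preliminary results

Let $D\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain and $V=H^1_0(D)$, with dual norm $\|\cdot\|_\star$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(D)$. Functions on $D$ are extended by zero.

For a subset $T$ of a Hilbert space, let $\mathcal H(T,\varepsilon)$ be the binary logarithm of the least number of sets of diameter at most $\varepsilon$ that cover $T$. For $s\ge1$ put

$$[T]_s=\sup_{\varepsilon>0}\varepsilon\,\mathcal H(T,\varepsilon)^{1/s}.$$

Then $\operatorname{diam}T\le[T]_s$. If a linear operator $S$ between Hilbert spaces has $k$th singular value at most $bk^{-1/s}$ for all $k$, Carl's inequality [3] gives

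$$[S(T)]_s\le C_s\,b\operatorname{diam}T. \tag{1}$$

For $T\subset\mathbb R^N$ and a standard Gaussian vector $\xi$, let $\mathcal W(T)=\mathbb E\sup_{t\in T}\xi\cdot t$. The inequalities of Sudakov and Dudley [18, Chap. 5] state that

$$c\,\varepsilon\,\mathcal H(T,\varepsilon)^{1/2}\le\mathcal W(T)\le C\int_0^{\operatorname{diam}T}\mathcal H(T,\delta)^{1/2}\,d\delta .$$

**Lemma 1** *Let $1\le s<2$ and $1/\tau=1/2+1/s$. If finitely many sets $T_j\subset\mathbb R^N$ satisfy $[T_j]_s\le b_j$, then $[\sum_jT_j]_s\le C_s(\sum_jb_j^\tau)^{1/\tau}$.*

*Proof* We may assume $b_j>0$ and $\sum_j b_j^\tau=1$. Split $T_j$ into at most $2^{b_j^\tau\varepsilon^{-s}}$ pieces of diameter at most $\delta_j=\varepsilon b_j^{1-\tau/s}$. By Dudley's inequality, each piece has width $\mathcal W$ at most $Cb_j^{s/2}\delta_j^{1-s/2}=Cb_j^\tau\varepsilon^{1-s/2}$.

There are at most $2^{\varepsilon^{-s}}$ ways to choose one piece for each $j$. Since $\mathcal W$ is additive, each resulting sum has width at most $C\varepsilon^{1-s/2}$. By Sudakov's inequality, its entropy at scale $\varepsilon$ is at most $C\varepsilon^{-s}$. □

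We also need two facts about linear equations. Translate $D$ so that $D\subset(0,h_0)^n$, where $h_0=\operatorname{diam}D$. For $0<h\le h_0$, let $\mathcal T_h$ consist of the cubes $h(k+[0,1)^n)$, $k\in\mathbb Z^n$, that meet $D$. A cube $Q$ has center $x_Q$, and $3Q$ is the concentric cube of triple side length. Put

$$V_h=\Big\{v\in V:\int_Qv=0\ \text{ for all }Q\in\mathcal T_h\text{ with }Q\subset D\Big\}.$$

Then $V_{h_0}=V$, and $V_{h/R}\subset V_h$ for $R\in\mathbb N$.

For $Y=(y,p)\in\mathbb R\times\mathbb R^n$ let $|Y|_h^2=y^2/h^2+|p|^2$. We write $\mathsf Dv=(v,\nabla v)$ and $|v|_h=|\mathsf Dv|_h$. A matrix $B$ is *$\Lambda$-elliptic* if $|B|\le\Lambda$ and $Bp\cdot p\ge\Lambda^{-1}|p|^2$ for all $p$.

In the next two lemmas, $B$ is a measurable field of $\Lambda$-elliptic matrices, and the constants depend only on $D$ and $\Lambda$. The proofs are in the Appendix.

**Lemma 2** *There is $\gamma_0\in(0,1]$ with the following property. Call $\varrho>0$ an $h$-weight if $\log\varrho$ has Lipschitz constant at most $\gamma_0/h$. If $v\in V_h$ satisfies $(B\nabla v,\nabla\varphi)=(F,\nabla\varphi)+(F_0,\varphi)$ for all $\varphi\in V_h$, then for every $h$-weight*

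$$\big\|\varrho|v|_h\big\|\le C\big(\|\varrho F\|+h\|\varrho F_0\|\big).$$

**Lemma 3** *Let $e\in V$ satisfy $(B\nabla e,\nabla\varphi)=0$ for all $\varphi\in V_h$, and let $e_Q$ be its mean over $Q$. For every $h$-weight,*

$$\big\|\varrho|e|_h\big\|\le Ch^{n/2-1}\sum_{Q\in\mathcal T_h,\ Q\subset D}\varrho(x_Q)|e_Q|. \tag{2}$$

*Moreover, there is $\vartheta\in(0,1/2)$ such that for all $Q\in\mathcal T_h$ and measurable $\mathcal B\subset Q$,*

$$\big\||e|_h\big\|_{L^2(\mathcal B)}\le C\big(|\mathcal B|/|Q|\big)^{\vartheta}\big\||e|_h\big\|_{L^2(3Q)}. \tag{3}$$

## 3 The optimization problem

Let $\mathcal A(\Lambda)$ be the class of fluxes $a:D\times\mathbb R^n\to\mathbb R^n$ that are measurable in $x$ and $C^1$ in $p$, have $a(\cdot,0)\in L^2$, and have $\Lambda$-elliptic derivatives $\partial_pa(x,p)$. We will often use that

$$a(x,\nabla u)-a(x,\nabla v)=B(x)\nabla(u-v)\quad\text{with a }\Lambda\text{-elliptic field }B. \tag{4}$$

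The following are standing assumptions. The space $\Omega$ is Polish, and the data $a,g,u_d$ are jointly measurable. For every $\omega$,

$$a(\cdot,\cdot,\omega)\in\mathcal A(\Lambda),\qquad a(\cdot,0,\omega)=0,\qquad \|g(\omega)\|_{L^n}\le M,\qquad\|u_d(\omega)\|\le M.$$

The set $Z_{\rm ad}\subset L^2(D)$ is nonempty, closed, convex and contained in $Z_M=\{z:\|z\|_{L^n}\le M\}$. This includes bounded box constraints.

By strong monotonicity, there is a unique state $u(z,\omega)\in V$ with

$$\big(a(\cdot,\nabla u,\omega),\nabla\varphi\big)=(z+g(\omega),\varphi)\qquad(\varphi\in V).$$

For $\alpha\ge0$ and a Borel probability measure $\mathbb P$, put $f(z,\omega)=\frac12\|u(z,\omega)-u_d(\omega)\|^2$ and consider

$$\nu(\mathbb P)=\min_{z\in Z_{\rm ad}}F_{\mathbb P}(z),\qquad F_{\mathbb P}(z)=\mathbb E_{\mathbb P}[f(z)]+\frac\alpha2\|z\|^2. \tag{5}$$

This problem is in general nonconvex. For $Z\subset Z_{\rm ad}$ and $\omega_1,\dots,\omega_N\in\Omega$, let

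$$T(Z)=\big\{N^{-1/2}(f(z,\omega_i))_{i\le N}:z\in Z\big\}\subset\mathbb R^N .$$

**Proposition 1** *Problem (5) has a solution. There is $C=C(D,\Lambda,M)$ such that $\|u(z,\omega)\|_{L^\infty}\le C$ and $[T(Z)]_n\le C\operatorname{diam}_{L^2}Z$.*

*Proof* By (4), the state solves a linear elliptic equation with right-hand side bounded in $L^n$. The uniform bound follows from [5, Theorem 8.16]. Also by (4), the maps $u(\cdot,\omega)$ and $f(\cdot,\omega)$ are uniformly Lipschitz on $Z_{\rm ad}$ with respect to $\|\cdot\|_\star$. The embedding $L^2(D)\to V^\star$ is compact, with singular values $O(k^{-1/n})$. The direct method gives existence, and (1) gives the entropy bound. □

## 4 Entropy of the minimal information class

To obtain the Monte Carlo rate, we lower the exponent $n$ in Proposition 1 to a number below two. The hypothesis is

$$|\partial_pa(x,p)-\partial_pa(x,p')|\le\eta\qquad\text{whenever }|p-p'|\le r. \tag{S}$$

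**Theorem 1** *Let $2n/(n+2)<s<2$. There is $\eta=\eta(D,\Lambda,s)>0$ with the following property. If all fluxes $a(\cdot,\cdot,\omega)$ satisfy (S) with a common $r>0$, then*

$$[T(Z)]_s\le C\operatorname{diam}_{L^2}Z$$

*for all $N$, all $\omega_1,\dots,\omega_N$ and all $Z\subset Z_{\rm ad}$, where $C=C(D,\Lambda,s,r,M)$.*

**Remark 1** The hypothesis holds whenever $\partial_pa$ has a modulus of continuity in $p$ that is independent of $x$ and $\omega$. An example is $B(x,\omega)p+b(x,\omega)p/\sqrt{1+|p|^2}$, with $B$ uniformly elliptic and $b\ge0$ bounded. It also holds for all of $\mathcal A(\Lambda)$ if $\Lambda$ is close to one. Indeed, then $\mathcal A(\Lambda)\subset\mathcal A(2)$ and $|\partial_pa-I|^2\le\Lambda^2-2/\Lambda+1$.

*Proof* We embed the assertion in a family of estimates that is closed under mesh refinement. Fix $N$. The constants $C$ depend only on $D,\Lambda,s$ until the last paragraph of the proof. Put $\gamma=\gamma_0/3$ and

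$$\varrho_Q(x)=\exp(\gamma|x-x_Q|/h)\qquad(Q\in\mathcal T_h).$$

A *local problem* consists of a mesh size $h\le h_0$, a cube $Q\in\mathcal T_h$, a nonempty set $Z\subset Z_M$, and the following data for each $i\le N$:

- a flux $a_i\in\mathcal A(\Lambda)$ satisfying (S);
- a nonnegative function $w_i\in L^2(D)$;
- an integrand $\psi_i(x,Y)$, measurable in $x$ and $C^1$ in $Y$, with $\psi_i(\cdot,0)\in L^1$.

We require that $w_i$ and $\psi_i$ vanish for $x\notin Q$, and that

$$
\begin{aligned}
|\partial_Y\psi_i(x,Y)X|&\le w_i(x)|X|_h,\\
|(\partial_Y\psi_i(x,Y)-\partial_Y\psi_i(x,Y'))X|&\le\eta\, w_i(x)|X|_h\qquad\text{if }|Y-Y'|_h\le r .
\end{aligned}\tag{6}
$$

Let $u_i(z)\in V_h$ solve $(a_i(\cdot,\nabla u_i),\nabla\varphi)=(z,\varphi)$ for all $\varphi\in V_h$, and put

$$J_i(z)=\int_D\psi_i(x,\mathsf Du_i(z))\,dx,\qquad T=\{(J_i(z))_{i\le N}:z\in Z\},$$

$$W^2=\sum_i\|w_i\|^2,\qquad\kappa=\sup_{z,z'\in Z}\|\varrho_Q^{-1}(z-z')\|.$$

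Let $\Theta$ be the least constant such that $[T]_s\le\Theta W\kappa h$ for all local problems. Lemma 2 and (4) give $\operatorname{diam}T\le CW\kappa h$. Since $T\subset\mathbb R^N$, it follows that $\Theta\le CN^{1/s}<\infty$. We will bound $\Theta$ independently of $N$.

Fix a local problem. If $W\kappa h=0$, then $T$ is a point. Otherwise we scale all $\psi_i$ and $w_i$ so that $W\kappa h=1$. Let $R\ge2$ be an integer, $h'=h/R$ and $\varrho=\varrho_Q$. The letter $K$ denotes cubes of $\mathcal T_{h'}$, and $d_K=\varrho(x_K)$. For $b>0$,

$$\sum_Kd_K^{-b}\le C_bR^n. \tag{7}$$

*Step 1: a partition of bounded size.* Choose $\delta>0$ with $(\delta^2R^nr^{-2})^\vartheta\le\eta$. We split $Z$ into at most $N_1$ classes, where $N_1$ depends only on $D,\Lambda,M,R,\delta$, with two properties.

(a) If $z,z'$ lie in the same class, then $z-z'=F_0-\operatorname{div}F$ with $\|\varrho^{-1}F\|+h\|\varrho^{-1}F_0\|\le\delta h^{n/2}$.

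(b) The diameters $\kappa_K$ of a class in the norms $\|\varrho_K^{-1}\,\cdot\,\|$ satisfy $\sum_Kd_K^{-4}\kappa_K^2\le C\kappa^2$.

For (a), Hölder's inequality gives $\|z\|_{L^2(P)}\le Mh^{n/2-1}$ for $P\in\mathcal T_h$. Let $\Pi$ average over the cubes of side $h/j$, and put $F_0=\Pi(z-z')$. Solving a Neumann problem on each of these cubes gives $F$ with $\|\varrho^{-1}F\|\le CMh^{n/2}/j$. The cubes $P$ at distance more than $jh$ from $Q$ contribute at most $CMe^{-\gamma j/2}h^{n/2}$ to $h\|\varrho^{-1}F_0\|$. Fix $j$ so that these two bounds add up to at most $\delta h^{n/2}/2$. On the remaining cubes, $h^{1-n/2}\Pi z$ lies in an $L^2$-ball of radius $CMj^{n/2}$ and dimension at most $Cj^{2n}$. Splitting this ball into sets of diameter at most $\delta/2$ gives (a).

For (b), fix $z_0\in Z$ and let $t_K(z)=\|\varrho_K^{-1}(z-z_0)\|$. Since $\varrho\le d_K\varrho_K^{1/2}$ and $\sum_K\varrho_K^{-1}\le C$, we have $\sum_Kd_K^{-2}t_K(z)^2\le C\kappa^2$. Refine the partition according to the integers

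$$\big\lfloor t_K(z)/(\kappa R^{-n/2}d_K^{3/2})\big\rfloor\le CR^{n/2}d_K^{-1/2}.$$

Both their size and the number of cubes for which they can be nonzero are bounded in terms of $R$ and $C$. If $z_1$ lies in a class, then $\kappa_K\le2t_K(z_1)+2\kappa R^{-n/2}d_K^{3/2}$. Now (7) gives (b).

*Step 2: adjoint correction.* Fix a class and an element $z'$ of it, and write $\bar u_i=u_i(z')$. Define $\pi_i\in V_h$ by

$$\big(\partial_pa_i(\cdot,\nabla\bar u_i)\nabla\varphi,\nabla\pi_i\big)=\int_D\partial_Y\psi_i(x,\mathsf D\bar u_i)\,\mathsf D\varphi\,dx\qquad(\varphi\in V_h). \tag{8}$$

Put $\tilde\psi_i(x,y,p)=\psi_i(x,y,p)-a_i(x,p)\cdot\nabla\pi_i(x)$ and $\tilde w_i=w_i+\Lambda|\pi_i|_h$. This pair satisfies (6). By Lemma 2, applied to the transposed matrix field,

$$\|\varrho^3\tilde w_i\|\le C\|w_i\|. \tag{9}$$

For $z$ in the class, let $v_i(z)\in\bar u_i+V_{h'}$ solve $(a_i(\cdot,\nabla v_i),\nabla\varphi)=(z,\varphi)$ for all $\varphi\in V_{h'}$. Testing the equation for $u_i(z)$ with $\pi_i$ yields

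$$J_i(z)=\int_D\tilde\psi_i(x,\mathsf Dv_i(z))\,dx+(z,\pi_i)+E_i(z), \tag{10}$$

where $E_i(z)=\int_D[\tilde\psi_i(x,\mathsf Du_i(z))-\tilde\psi_i(x,\mathsf Dv_i(z))]\,dx$. We treat the three terms separately.

*Step 3: the remainder.* Let $e_i=u_i(z)-v_i(z)\in V_h$. Equation (8) says that $\int_D\partial_Y\tilde\psi_i(x,\mathsf D\bar u_i)\mathsf De_i\,dx=0$. Subtracting this integral and using (6), we obtain

$$|E_i(z)|\le\int_D(\eta+2\cdot\mathbf 1_{\mathcal B_i})\,\tilde w_i|e_i|_h\,dx,$$

where $\mathcal B_i$ is the set on which $|u_i(z)-\bar u_i|_h>r$ or $|v_i(z)-\bar u_i|_h>r$.

Apply Lemma 2 to these two differences, with mesh sizes $h$ and $h'$ respectively and weight $\varrho^{-1}$. Note that $|\cdot|_h\le|\cdot|_{h'}$ and that every $h$-weight is an $h'$-weight. By (a) and Chebyshev's inequality,

$$|\mathcal B_i\cap K|\le Cd_K^2\delta^2R^nr^{-2}|K|.$$

By (4), Lemma 3 applies to $e_i$ with mesh size $h'$. Using (3), the choice of $\delta$ and (9), we get

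$$|E_i(z)|\le C\eta\sum_Kd_K\|\tilde w_i\|_{L^2(K)}\big\||e_i|_{h'}\big\|_{L^2(3K)}\le C\eta\|w_i\|\,\big\|\varrho^{-2}|e_i|_{h'}\big\|.$$

For $K\subset D$, the functions $v_i(z)$ and $u_i(z')$ have the same mean over $K$. Define $m_K(z)\in\mathbb R^N$ by

$$m_K(z)_i=\|w_i\|\,(h')^{-n/2-1}\int_Ku_i(z)\,dx.$$

Then (2) gives, in the Euclidean norm of $\mathbb R^N$,

$$|E(z)|\le C\eta\sum_{K\subset D}d_K^{-2}\,|m_K(z)-m_K(z')|. \tag{11}$$

The map $m_K$ does not depend on $z'$. Its range is itself the set $T$ of a local problem with mesh size $h$, on the cube of $\mathcal T_h$ containing $K$. That problem has linear integrands, and its parameters are $RW$ and at most $Cd_K\kappa$. Hence $[m_K(Z)]_s\le C\Theta Rd_K$.

Given $\varepsilon>0$, split each class so that the $K$th term in (11) is at most $c\,\varepsilon R^{-n}d_K^{-1/2}$ for any two elements of a subclass. By (7) and $s\ge1$, the binary logarithm of the number of subclasses needed is at most

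$$\sum_K\big(C\eta\Theta R^{n+1}d_K^{-1/2}/\varepsilon\big)^s\le\big(C\eta R^{2n+1}\Theta/\varepsilon\big)^s. \tag{12}$$

Choose one $z'$ in each subclass. For small $c$, we then have $|E(z)|\le\varepsilon$ on that subclass.

*Step 4: the first term in (10).* Split the integral over the cubes $K$. Each part is a local problem with mesh size $h'$. Its fluxes are $a_i(x,\nabla\bar u_i+p)$, its integrands are $\mathbf 1_K\tilde\psi_i(x,\mathsf D\bar u_i+Y)$, and (6) holds with $\mathbf 1_K\tilde w_i$. Its range $T_K$ therefore satisfies

$$[T_K]_s\le\Theta W_K\kappa_Kh',\qquad W_K^2=\sum_i\|\tilde w_i\|^2_{L^2(K)}.$$

Put $\sigma=1/s-1/2\in(0,1/n)$ and write $W_K\kappa_K=(d_K^3W_K)(d_K^{-2}\kappa_K)d_K^{-1}$. In Lemma 1 we have $1/\tau=1/2+1/2+\sigma$. Hölder's inequality, (9), (b) and (7) give

$$\Big[\sum_KT_K\Big]_s\le C\Theta h'W\kappa R^{n\sigma}=CR^{n\sigma-1}\Theta. \tag{13}$$

*Step 5: the linear term.* For $P\in\mathcal T_h$, give $H^1(P)$ the norm $\||\cdot|_h\|_{L^2(P)}$. The map $z\mapsto(\int_Pz\pi_i)_i$ is the composition of two operators. The first is the embedding $L^2(P)\to H^1(P)^*$, whose singular values are at most $Chk^{-1/n}$. By (9), the second has Hilbert–Schmidt norm at most $CW\varrho(x_P)^{-3}$. The singular values of the composition are thus at most $ChW\varrho(x_P)^{-3}k^{-1/2-1/n}$.

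The diameter of $Z$ in $L^2(P)$ is at most $C\varrho(x_P)\kappa$. By (1), its image has $[\,\cdot\,]_s\le C\varrho(x_P)^{-2}$. Summing over $P$ with Lemma 1 gives

$$\big[\{((z,\pi_i))_{i\le N}:z\in Z\}\big]_s\le C. \tag{14}$$

*Step 6: absorption.* On each subclass, cover the ranges of the first two terms in (10) at scale $\varepsilon$. This produces a cover of $T$ at scale $4\varepsilon$. Only scales below $\operatorname{diam}T\le C$ matter. Combining (12)–(14) and taking the supremum over local problems, we find

$$\Theta\le C(1+\log_2N_1)+C\big(\eta R^{2n+1}+R^{n\sigma-1}\big)\Theta .$$

Since $n\sigma<1$, we can choose first $R$ and then $\eta$, depending only on $D,\Lambda,s$, so that the coefficient of $\Theta$ on the right is at most $1/2$. As $\Theta$ is finite, it is bounded independently of $N$.

Finally, take $h=h_0$ and $Q=[0,h_0)^n$. Write $g(\omega_i)=-\operatorname{div}G_i$ with $G_i\in L^2$, and let $a_i=a(\cdot,\cdot,\omega_i)-G_i$. Let $C_\infty$ bound the states. Take $\psi_i=\frac12N^{-1/2}(y-u_d(x,\omega_i))^2$ for $|y|\le C_\infty$, continued affinely in $y$ as a $C^1$ function. Then (6) holds with

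$$w_i=N^{-1/2}\big(h_0C_\infty+h_0|u_d(\omega_i)|+h_0^2r/\eta\big).$$

Here $T=T(Z)$, $W$ is bounded independently of $N$, and $\kappa\le\operatorname{diam}_{L^2}Z$. □

## 5 A state equation that decodes

We now show that (S) cannot be omitted. A bounded control can store about $K$ bits at the spatial scale $K^{-1/n}$, where it has size $K^{-1/n}$ in $V^\star$. We construct fluxes that recover any prescribed bit with almost this amplitude. In this section $g=0$.

**Theorem 2** *Let $n\ge3$ and $\beta>1/n$. There are $\Lambda,c,C>0$, an integer $k_0\ge2$ and $\hat u\in C_c^\infty(D)$ with the following property. For every $\kappa>0$ and $K=k_0^\ell$, $\ell\in\mathbb N$, there are fluxes $a_1,\dots,a_K\in\mathcal A(\Lambda)$ and controls $z_\sigma$, $\sigma\in\{\pm1\}^K$, such that*

$$\|z_\sigma\|_{L^\infty}\le\kappa,\qquad\|z_\sigma\|_\star\le C\kappa K^{-1/n},\qquad\sigma_i\,(\hat u,u_i(z_\sigma))\ge c\,\kappa K^{-\beta}\quad(i\le K).$$

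*Here $u_i$ is the state for $a_i$. Each $a_i$ is $C^\infty$, vanishes at $p=0$, and is the $p$-gradient of a convex function.*

*Proof* A translation and a dilation affect only the constants, so we assume $B(0,2)\subset D$. Fix an integer $t$ with

$$\frac{t-1}{n}\ge6n+3,\qquad\frac1n+\frac{6n+9}{t-1}\le\beta, \tag{15}$$

and let $q$ be a large power of two. Until $q$ is fixed at the end of Step 4, all implied constants depend only on $n$ and $t$.

*Step 1: the code.* Let $\mathbb Y=\mathbb F_q^t$ and let $\operatorname{tr}:\mathbb F_q\to\mathbb F_2$ be the trace. A *codeword* is a function $b=(-1)^{\operatorname{tr}P}$ on $\mathbb Y^\ell$, where $P$ is a polynomial of degree at most $d=\lfloor(q-2)/t\rfloor$ in each of its $t\ell$ variables. Translates of codewords are codewords.

For large $q$ we have $(d+1)^t\ge k_0:=q^{t-1}$. By interpolation on a product grid, there is a set $I\subset\mathbb Y^\ell$ of $K=k_0^\ell$ points on which the codewords take all sign patterns.

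For $w\in\mathbb Y^k$, $0\le k\le\ell$, put $b_w=b(w,0,\dots,0)$. Partition $\mathbb Y$ into *groups*, namely $\{0\}$ and the lines through $0$ with $0$ removed. A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. Hence, for every group $L$ and $k<\ell$,

$$b_w=\prod_{y\in L}b_{wy}. \tag{16}$$

*Step 2: one block.* The number of groups is even and lies between $q^{t-1}$ and $2q^{t-1}$. Let $\varepsilon=c_nq^{-(t-1)/n}$, with $c_n\le1$ so small that $B(-e_1/4,1/8)$ contains $q^{t-1}$ points at mutual distances at least $\varepsilon$.

Arrange the groups in pairs and give each pair its own point $x$ from this set. Assign $(y_L,s_L)=(x,-1)$ to one member and $(y_L,s_L)=(x+e_1/2,1)$ to the other. For the pair containing $\{0\}$, replace both signs by zero. Fix a nonzero radial $\zeta\in C_c^\infty(B(0,1))$ with $0\le\zeta\le1$, and put

$$\chi(x)=\sum_Ls_L\,\zeta\big((x-y_L)/(q^{-3}\varepsilon)\big).$$

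Then $\int\chi=0$, $\int x\chi(x)\,dx=me_1$ and $\|\chi\|_{L^1}=4m$, where $m\asymp q^{-3n}$.

For $y\in L$, choose points $\xi_y$ within distance $q^{-3}\varepsilon$ of $y_L+q^{-1}\varepsilon e_1$, at mutual distances at least $q^{-4}\varepsilon$. Let $\lambda=q^{-4}\varepsilon/4$. The closed balls $\bar B(\xi_y,\lambda)$ and the support of $\chi$ are pairwise disjoint subsets of $B(0,1/2)$.

Let $\Gamma$ be the fundamental solution of $-\Delta$ and $U=-\partial_1\Gamma*\chi$, so that $\Delta U=\partial_1\chi$. Taylor expansion gives, for $|x|\ge1$,

$$|U(x)|\le Cm|x|^{-n},\qquad\partial_1U(x)=m\,\partial_1^3\Gamma(x)+O(m|x|^{-n-2}). \tag{17}$$

The bump at $y_L$ contributes at most $C\min\{1,(q^{-3}\varepsilon/|x-y_L|)^n\}$ to $|\partial_1U(x)|$. For $|x|\le1$, these bounds sum to at most $C(1+q^{-3n}\log(1/\varepsilon))\le C$. Thus

$$|\partial_1U(x)|\le C(1+|x|)^{-n-1}\qquad(x\in\mathbb R^n). \tag{18}$$

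Since $\partial_1^3\Gamma(-e_1)>0$, the following numbers are positive:

$$\tau=m\,\partial_1^3\Gamma(-e_1)(4q^3)^{-n-1}\asymp q^{-6n-3},\qquad\rho=\tau/q,\qquad\theta=q^t\lambda^{n+1}/\rho .$$

The balls are disjoint, so $q^t\lambda^n\le1$. By (15), for large $q$,

$$\theta\le q^{-2},\qquad\lambda\le k_0^{-1/n},\qquad\lambda\rho\ge k_0^{-\beta}. \tag{19}$$

*Step 3: the hierarchy.* Put $x_\emptyset=0$. For $w\in\mathbb Y^k$, define

$$x_{wy}=x_w+\lambda^k\xi_y,\quad B_w=B(x_w,\lambda^k),\quad\chi_w(x)=\chi\Big(\frac{x-x_w}{\lambda^k}\Big),\quad U_w(x)=\lambda^kU\Big(\frac{x-x_w}{\lambda^k}\Big).$$

The supports of all the $\chi_w$ are pairwise disjoint. Let $A>0$ and $A_k=A\rho^{\ell-k}$. For a codeword $b$, set

$$z_b=-A\sum_{w\in\mathbb Y^\ell}b_w\,\partial_1\chi_w,\qquad u_b=\sum_{k=0}^\ell A_k\sum_{w\in\mathbb Y^k}b_wU_w-H_b,$$

where $H_b$ is the harmonic function on $D$ for which $u_b\in V$. Then

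$$(\nabla u_b,\nabla\varphi)=\sum_{k=0}^\ell A_k\sum_{w\in\mathbb Y^k}b_w(\chi_w,\partial_1\varphi)\qquad(\varphi\in V). \tag{20}$$

Let $k<\ell$ and $w\in\mathbb Y^k$, and let $x$ lie in the support of the bump of $\chi_w$ that belongs to $L$. We claim that

$$\partial_1u_b(x)=\tau A_{k+1}\Big(\sum_{y\in L}b_{wy}+O(1/q)\Big), \tag{21}$$

uniformly in $\ell$. There are five contributions.

1. For $y\in L$ we have $(x-x_{wy})/\lambda^{k+1}=4q^3(-e_1+O(q^{-2}))$. By (17), $\partial_1U_{wy}(x)=\tau(1+O(q^{-2}))$. These $q-1$ terms give the main term in (21), with an admissible error.

2. Put $\Sigma_v=m(\lambda^{k+1}/|x-x_v|)^{n+1}$ for $v\in\mathbb Y^{k+1}$, so that $|\partial_1U_v(x)|\le C\Sigma_v$. The centers $x_v$ form clusters of at most $q$ points, within distance $2\lambda^k\varepsilon/q$ of the points $x_{w'}+\lambda^ky_{L'}$, $w'\in\mathbb Y^k$. The latter points are $\lambda^k\varepsilon$-separated. The sum of $\Sigma_v$ over all clusters other than the one in item 1 is therefore at most $Cqm(\lambda/\varepsilon)^{n+1}\le C\tau q^{-n}$. In particular, the full sum satisfies $\sum_v\Sigma_v\le Cq\tau$.

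3. Each $v\in\mathbb Y^{k+1}$ has $q^{tj}$ descendants of length $k+1+j$. Their centers have distance at least $|x-x_v|/2$ from $x$. By (17), all words longer than $k+1$ contribute at most $CA_{k+1}\sum_v\Sigma_v\sum_{j\ge1}\theta^j\le C\tau A_{k+1}/q$.

4. For $j\le k$, (18) and the disjointness of the balls give $\sum_{v\in\mathbb Y^j}|\partial_1U_v(x)|\le C$. These levels contribute at most $CA_k=C\tau A_{k+1}/q$ in total.

5. By (17), $|H_b|\le CmA_0\sum_j\theta^j\le CA_0$ on $\partial D$. The maximum principle and interior estimates give $|\nabla H_b(x)|\le CA_0\le C\tau A_{k+1}/q$.

This proves (21).

*Step 4: the reference flux.* Fix a smooth $4$-periodic function $\phi$ with $\phi(0)=0$, $\phi=1$ on $[-\frac32,-\frac12]$ and $\phi=-1$ on $[\frac12,\frac32]$. Define

$$a^0(x,p)=p-e_1\sum_{k<\ell}A_k\sum_{w\in\mathbb Y^k}\chi_w(x)\,\phi\Big(\frac{p_1}{\tau A_{k+1}}\Big).$$

Its derivative is $I+O(1/q)\,e_1e_1^\top$, which is symmetric and $2$-elliptic for large $q$.

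Since $4$ divides $q$, the value of $\phi$ within distance $1/2$ of a sum of $q-1$ signs is their product. By (21) and (16), for large $q$,

$$a^0(x,\nabla u_b)=\nabla u_b-e_1\sum_{k<\ell}A_k\sum_{w\in\mathbb Y^k}b_w\chi_w .$$

Together with (20), this shows that $u_b$ is exactly the state for the flux $a^0$ and the control $z_b$.

Choose $\Psi\in C_c^\infty(D)$ equal to $(x_1^2-x_2^2)/2$ on $B(0,1)$, and let $\hat u=-\Delta\Psi$. Then $\hat u=0$ on $B(0,1)$. Testing (20) with $\Psi$ gives

$$(\hat u,u_b)=m\sum_{k=0}^\ell A_k\lambda^{k(n+1)}\sum_{w\in\mathbb Y^k}b_w=mA_0\big(b(0)+O(\theta)\big).$$

We now fix $q$ so large that all previous requirements hold and

$$b(0)\,(\hat u,u_b)\ge mA_0/2. \tag{22}$$

*Step 5: reading other bits.* For each $v\in\mathbb Y$, choose a smooth diffeomorphism $\Phi_v$ that is the identity outside a compact subset of $B(0,1)$ and translates each $\bar B(\xi_y,\lambda)$ onto $\bar B(\xi_{y+v},\lambda)$. To obtain it, shrink the balls, move them along paths without collisions, expand them again, and extend this isotopy. The derivatives of these finitely many maps lie in a compact set $\mathcal K\subset GL_n(\mathbb R)$.

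For a longer word $v=(v_1,v')$, define recursively $\Phi_v=\Phi_{v_1}\circ\hat\Phi_{v'}$. Here $\hat\Phi_{v'}$ acts on each $B(\xi_y,\lambda)$ as the rescaled copy of $\Phi_{v'}$ and is the identity elsewhere. At every point, one of the two factors has derivative $I$. By induction, $D\Phi_v(x)\in\mathcal K$ for all $x$, *whatever the length of $v$*. For $v,w\in\mathbb Y^\ell$, the map $\Phi_v$ translates $B_w$ onto $B_{w+v}$.

With $J=D\Phi_v(x)$, put

$$a_v(x,p)=|\det J|\,J^{-1}a^0\big(\Phi_v(x),J^{-\top}p\big).$$

These fluxes belong to $\mathcal A(\Lambda)$ with $\Lambda$ depending only on $\mathcal K$. They are smooth, vanish at $p=0$, and have symmetric positive definite derivatives.

Let $b'=b(\cdot+v)$. Since the field has characteristic two, $|\det J|\,z_{b'}\circ\Phi_v=z_b$. A change of variables shows that the state for $a_v$ and $z_b$ is $u_{b'}\circ\Phi_v$. It agrees with $u_{b'}$ wherever $\hat u\ne0$, and $b'(0)=b(v)$. By (22),

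$$b(v)\,(\hat u,u_{b'}\circ\Phi_v)\ge mA\rho^\ell/2.$$

Finally, take $A=c\kappa\lambda^\ell$, with $c$ independent of $\ell$ and so small that $|z_b|\le\kappa$. Clearly $\|z_b\|_\star\le CA$. Use the fluxes $a_v$, $v\in I$, and one codeword for each sign pattern on $I$. The assertions follow from (19). □

## 6 Monte Carlo approximation

Let $\mathbb P_N$ be the empirical measure of $N$ independent samples from $\mathbb P$. Let $z_N$ be any measurable choice of a global solution of (5) for $\mathbb P_N$. For statements about solutions we use the quadratic growth condition

$$F_{\mathbb P}(z)\ge\nu(\mathbb P)+\mu\|z-z_{\mathbb P}\|^2\qquad(z\in Z_{\rm ad}), \tag{23}$$

where $\mu>0$ and $z_{\mathbb P}$ solves (5).

### 6.1 Upper bounds

Let $\eta_0(D,\Lambda)$ be the number in Theorem 1 for $s=(2n+2)/(n+2)$.

**Theorem 3** *Under the standing assumptions, consider either of the following cases:*

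*(i) all fluxes satisfy (S) with $\eta=\eta_0$ and a common $r>0$, and $\varepsilon_N=N^{-1/2}$;*

*(ii) $n\ge3$ and $\varepsilon_N=N^{-1/n}$.*

*There is a constant $C$, independent of $\mathbb P$, $N$ and $\alpha$, such that*

$$\mathbb E\,d_{\mathfrak F}(\mathbb P_N,\mathbb P)+\mathbb E|\nu(\mathbb P_N)-\nu(\mathbb P)|+\mathbb E[F_{\mathbb P}(z_N)-\nu(\mathbb P)]\le C\varepsilon_N.$$

*If (23) holds, then also $\mathbb E\|z_N-z_{\mathbb P}\|\le C\varepsilon_N/\mu$.*

*Proof* Fix a solution $z_{\mathbb P}$ and put

$$\Delta(\kappa)=\sup\big\{|(\mathbb E_{\mathbb P_N}-\mathbb E_{\mathbb P})[f(z)-f(z_{\mathbb P})]|:z\in Z_{\rm ad},\ \|z-z_{\mathbb P}\|\le\kappa\big\}.$$

Use Theorem 1 in case (i), and Proposition 1 with $s=n$ in case (ii). Symmetrization and the truncated entropy integral [18, Chaps. 4, 5] give

$$\mathbb E\Delta(\kappa)\le C\inf_{0<\delta\le C\kappa}\Big(\delta+N^{-1/2}\int_\delta^{C\kappa}(\kappa/\varepsilon)^{s/2}\,d\varepsilon\Big)\le C\kappa\,\varepsilon_N. \tag{24}$$

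In the last step, let $\delta\to0$ in case (i) and take $\delta=\kappa N^{-1/n}$ in case (ii).

Since $f$ is bounded, (24) with $\kappa=\operatorname{diam}Z_{\rm ad}$ gives the estimate for $d_{\mathfrak F}$. The other two errors are at most $d_{\mathfrak F}$ and $2d_{\mathfrak F}$.

Changing one sample changes $\Delta(\kappa)$ by at most $C\kappa/N$. Hence $\mathbb E\Delta(\kappa)^2\le C\kappa^2\varepsilon_N^2$. Under (23), the event $\kappa/2<\|z_N-z_{\mathbb P}\|\le\kappa$ implies $\Delta(\kappa)\ge\mu\kappa^2/4$. It therefore has probability at most $C\varepsilon_N^2/(\mu\kappa)^2$. Multiplying by $\kappa$ and summing over $\kappa=2^j\varepsilon_N/\mu$, $j\ge1$, proves the last assertion. □

**Corollary 1** *In case (i), the class $\mathfrak F$ is $\mathbb P$-Donsker for every $\mathbb P$. Moreover, $\sqrt N(\nu(\mathbb P_N)-\nu(\mathbb P))$ converges in distribution to the minimum of $\mathbb G$ over the solution set of (5). Here $\mathbb G$ is the centered Gaussian process with covariance $\operatorname{Cov}_{\mathbb P}(f(z),f(z'))$.*

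*Proof* The set $Z_{\rm ad}$ is compact in $V^\star$, and $f$ is bounded and continuous in $z$ for this norm. Theorem 1 verifies the uniform entropy condition of [17, Theorem 2.5.2]. On $C(Z_{\rm ad})$, the map $\varphi\mapsto\min(\varphi+\frac\alpha2\|\cdot\|^2)$ is Lipschitz. By compactness and lower semicontinuity, its directional derivative is the minimum of the direction over the solution set. The delta method [16] now applies. □

### 6.2 Lower bounds

**Theorem 4** *Let $n\ge3$, $\beta>1/n$, $Z_{\rm ad}=\{z:|z|\le1\text{ a.e.}\}$ and $g=0$. There are data on a countable set $\Omega$ that satisfy the standing assumptions, with $\Lambda$ depending on $\beta$, and have the following properties. The fluxes are as in Theorem 2, and $u_d(\omega)=\pm\hat u$.*

*(a) There is a single measure $\mathbb P$ such that $\mathbb E\,d_{\mathfrak F}(\mathbb P_N,\mathbb P)\ge N^{-\beta}$ for all large $N$. If $\alpha=0$, the same bound holds for $\mathbb E|\nu(\mathbb P_N)-\nu(\mathbb P)|$.*

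*(b) For the same $\mathbb P$ and each $\alpha>0$, condition (23) holds with $\mu=\alpha/2$, but $\mathbb E\|z_N-z_{\mathbb P}\|\ge N^{-\beta}$ for all $N\ge N_0(\alpha)$.*

*(c) Let $\alpha=0$ and let $N$ be large. For every possibly randomized rule that maps $N$ independent samples to a control $\hat z\in Z_{\rm ad}$, there is a sampling measure $\mathbb Q$ on $\Omega$ with*

$$\mathbb E[F_{\mathbb Q}(\hat z)-\nu(\mathbb Q)]\ge N^{-\beta}.$$

*Proof* Choose $1/n<\beta_0<\beta_1<\min\{1/2,2/n\}$ so close to $1/n$ that

$$2\beta_1-\frac1n<\beta,\qquad\beta_0\,\frac{1-1/n}{1-\beta_0}<\beta. \tag{25}$$

Apply Theorem 2 with exponent $\beta_0$, $K=k_0^\ell$ and $\kappa=K^{-j\beta_1}$, for all $\ell\ge1$ and $j\in\{0,1\}$. Let $\Omega$ consist of the tuples $(\ell,j,i,\varsigma)$ with $i\le K$ and $\varsigma=\pm1$. Such a tuple carries the corresponding flux $a_i$ and the target $\varsigma\hat u$. With $f_0=\frac12\|\hat u\|^2$,

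$$f(z,\omega)=f_0-\varsigma\,(\hat u,u(z,\omega))+\tfrac12\|u(z,\omega)\|^2. \tag{26}$$

Let $\mathbb P$ give each tuple the mass $p_\ell/(2K)$, where $p_\ell=3/(\pi\ell)^2$. The middle term of (26) has mean zero. Hence $z_{\mathbb P}=0$ is optimal, $\nu(\mathbb P)=f_0$, and (23) holds with $\mu=\alpha/2$ when $\alpha>0$.

Given $N$, choose $\ell$ with $N\le K\le k_0N$, and fix $j$. Let $S_i$ be the sum of the signs of the samples with label $(\ell,j,i)$. Then $\mathbb E|S_i|$ is at least the probability that this label occurs exactly once, which is at least $Np_\ell/(2K)$.

Choose $\sigma$ with $\sigma_iS_i=|S_i|$, taking $\sigma_i=1$ if $S_i=0$, and insert $z_\sigma$ into $F_{\mathbb P_N}$. Given the labels, the signs of all other samples are independent of $\sigma$. Their middle terms in (26) thus have mean zero. Theorem 2 and $\|u(z,\omega)\|\le C\|z\|_\star$ yield

$$\mathbb E[\nu(\mathbb P)-\nu(\mathbb P_N)]\ge c\,p_\ell\,\kappa K^{-\beta_0}-C\kappa^2K^{-2/n}-C\alpha\kappa^2. \tag{27}$$

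(a) For $\alpha=0$ and $j=0$, the right-hand side of (27) exceeds $N^{-\beta}$ for large $N$. The distance $d_{\mathfrak F}$ bounds the error in the optimal value and does not depend on $\alpha$.

(b) For $j=1$, the right-hand side of (27) exceeds $N^{-2\beta_1}$ for large $N$. On the other hand,

$$0\le\nu(\mathbb P)-\nu(\mathbb P_N)\le\min\{f_0,\Delta(\|z_N\|)\}.$$

By (24) and the bounded differences inequality, $\Delta(t)\le CtN^{-1/n}$ fails with probability at most $\exp(-cN^{1-2/n})$ for each $t>0$. A union bound over $O(\log N)$ dyadic values $t\ge1/N$ gives

$$N^{-2\beta_1}\le CN^{-1/n}\,\mathbb E\|z_N\|+C/N.$$

Since $2\beta_1<1$, the assertion follows from (25).

(c) Fix $\ell$ and draw $\sigma\in\{\pm1\}^K$ uniformly. Let $\mathbb Q_\sigma$ be uniform on the tuples $(\ell,0,i,\sigma_i)$, $i\le K$. Inserting $z_\sigma$ gives

$$\nu(\mathbb Q_\sigma)\le f_0-cK^{-\beta_0}+CK^{-2/n}.$$

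The set $I_N$ of sampled indices is independent of $\sigma$. Given the sample and the rule's randomization, the remaining signs are still uniform. By (26),

$$\mathbb EF_{\mathbb Q_\sigma}(\hat z)\ge f_0-\frac1K\,\mathbb E\sup_{z\in Z_{\rm ad}}\sum_{i\in I_N}\sigma_i(\hat u,u_i(z))\ge f_0-\frac{CN^{1-1/n}}K.$$

The last inequality is the entropy integral used in (24). It applies because the maps $z\mapsto(\hat u,u_i(z))$ vanish at zero and are uniformly Lipschitz for $\|\cdot\|_\star$.

Take the least $\ell$ with $K^{1-\beta_0}\ge C_1N^{1-1/n}$, where $C_1$ is a large constant. For large $N$, the expected excess cost, averaged over $\sigma$, is at least $cK^{-\beta_0}/2$. By (25), this exceeds $N^{-\beta}$. Hence some $\mathbb Q_\sigma$ has the required property. □

## 7 Conclusion

For uniformly elliptic tracking problems with bounded data, the Monte Carlo rate requires neither linearity of the equation, nor convexity of the objective, nor regularity in the random parameter. A modulus of continuity for $\partial_pa$ in the gradient, uniform in $x$ and $\omega$, is enough in every dimension. Without it, the best exponent valid for all ellipticity ratios is $1/n$ when $n\ge3$. This remains true for smooth fluxes derived from uniformly convex energies.

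Two questions remain open. We have not determined the exponent for a fixed large ellipticity ratio. Our results show that it equals $1/2$ for ratios near one and, for $n\ge3$, tends to $1/n$ as the ratio grows. Also, our lower bound for positive control cost concerns global minimizers of the empirical problem. Other estimators may converge faster under quadratic growth.

## A Results from elliptic theory

For $Q\in\mathcal T_h$ with $Q\subset D$, let $\beta_Q\in C_c^\infty(\operatorname{int}Q)$ be a rescaled fixed bump with mean one over $Q$. Then $|\beta_Q|_h\le C/h$.

*Proof of Lemma 2* For $v\in V_h$ and $Q\in\mathcal T_h$,

$$\|v\|_{L^2(Q)}\le Ch\|\nabla v\|_{L^2(3Q)}.$$

Indeed, if $Q\subset D$, then $v$ has mean zero on $Q$. Otherwise $v$ vanishes on a fixed fraction of $3Q$, because $D$ is Lipschitz. An $h$-weight varies by a bounded factor on $3Q$, so $\|\varrho v\|\le Ch\|\varrho\nabla v\|$.

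Let $m_Q$ be the mean of $\varrho^2v$ over $Q$, and test the equation with

$$\varphi=\varrho^2v-\sum_{Q\subset D}m_Q\beta_Q\in V_h.$$

For $Q\subset D$, the number $m_Q$ is also the mean of $(\varrho^2-\varrho(x_Q)^2)v$. Hence $|m_Q|\le C\gamma_0\varrho(x_Q)^2|Q|^{-1}\int_Q|v|$. It follows that

$$\|\varrho^{-1}(\nabla\varphi-\varrho^2\nabla v)\|\le C\gamma_0\|\varrho\nabla v\|,\qquad\|\varrho^{-1}\varphi\|\le Ch\|\varrho\nabla v\|.$$

Consequently,

$$\Lambda^{-1}\|\varrho\nabla v\|^2\le C\gamma_0\|\varrho\nabla v\|^2+C\big(\|\varrho F\|+h\|\varrho F_0\|\big)\|\varrho\nabla v\|.$$

For small $\gamma_0$, the first term on the right can be absorbed. □

*Proof of Lemma 3* Put $e^0=\sum_{Q\subset D}e_Q\beta_Q$. Then $e-e^0\in V_h$, and Lemma 2 with $F=-B\nabla e^0$ gives (2).

The functional $\varphi\mapsto(B\nabla e,\nabla\varphi)$ vanishes on $V_h$. Therefore

$$-\operatorname{div}(B\nabla e)=\mu:=\sum_{Q\subset D}|Q|^{-1}(B\nabla e,\nabla\beta_Q)\mathbf 1_Q,$$

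and $\|\mu\|_{L^2(Q)}\le Ch^{-1}\|\nabla e\|_{L^2(Q)}$ for every $Q\in\mathcal T_h$.

We use Meyers' theorem [10] in its form for Lipschitz domains [6]. It provides an exponent $\bar p>2$, which we take with $\vartheta:=1/2-1/\bar p<1/n$, such that $-\operatorname{div}B\nabla:W_0^{1,\bar p}(D)\to W^{-1,\bar p}(D)$ is invertible. The exponent and the bound on the inverse depend only on $D$ and $\Lambda$.

Let $\zeta$ be a cutoff equal to one on $Q$, supported in $3Q$, with $|\nabla\zeta|\le C/h$. Then

$$-\operatorname{div}(B\nabla(\zeta e))=\zeta\mu-B\nabla e\cdot\nabla\zeta-\operatorname{div}(eB\nabla\zeta).$$

By the inequalities of Sobolev and Hölder, the right-hand side has $W^{-1,\bar p}$-norm at most $Ch^{-n\vartheta}\||e|_h\|_{L^2(3Q)}$. The same bound holds for $\|e/h\|_{L^{\bar p}(Q)}$, and hence, by Meyers' theorem, for $\||e|_h\|_{L^{\bar p}(Q)}$. Hölder's inequality on $\mathcal B$ gives (3). □
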